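# A Decomposition Method for All Local Minimizers of a Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the entire set of local minimizers, isolated or not, of a quadratic function of $n$ variables subject to $m$ linear inequalities. The Hessian is arbitrary, and the feasible region may be unbounded or degenerate. The set is returned as a disjoint union of relatively open polyhedra, at most one for each face. For rational data the running time is the number of faces, which is at most $2^m$, times a polynomial in the input length. The reason is that a single direction of negative curvature per face suffices, and it has to be tested at only one point. A variant keeps the bound $2^m$ and uses polynomial space. If the feasible region is nondegenerate and has a vertex, its time is instead a polynomial times the number of faces on which the objective is convex. For nondegenerate polytopes of fixed dimension $n\geq4$, $O(m^{\lfloor n/2\rfloor})$ arithmetic operations suffice, and this order is optimal in the worst case.

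**Key words:** Non-convex quadratic program, Non-isolated local minimizers, Copositivity, Face enumeration.

## 1. Introduction

This paper concerns the problem

$$\min\{f(x)=c'x+x'Cx \mid x\in S\},\qquad S=\{x\in E^n\mid Ax\leq b\}. \tag{1.1}$$

Here $C$ is any symmetric $(n,n)$ matrix, $A$ has rows $a_1',\dots,a_m'$, and a prime indicates the transpose. We write $g(x)=c+2Cx$ for the gradient, so that

$$f(x+\tau d)=f(x)+\tau g(x)'d+\tau^2d'Cd. \tag{1.2}$$

A vector $d$ is called *negative* if $d'Cd<0$. There is one standing hypothesis.

ASSUMPTION 1.1. $S\neq\emptyset$.

Faces are non-empty and include $S$, and $\Phi$ denotes their number. Time and space bounds refer to rational data of encoding length $\ell$ on a random access machine.

Best and Ding [4, Theorem 2.1] treat (1.1) when $S$ is bounded and $C$ is indefinite. They split it into at most $m$ problems in $n-1$ variables, from which they recover the global minimizers, the isolated local minimizers and some of the non-isolated ones. Their approach has three limitations. Non-isolated local minimizers can be lost. The recursion stops when it meets a concave subproblem. Finally, the recursion tree is bounded only by $m^{n-1}$ leaves.

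Other exact methods address parts of the question. A global minimizer can be found by Murty's recursion over facets [18], or by computing the stationary points of each face (see, e.g., [12]). Bomze [5] lists all evolutionarily stable strategies of a game, and hence the strict local solutions of a quadratic program on a simplex. Kontogiannis, Pagourtzis and Panageas [13] find one local minimizer in polynomial time when $f$ is bounded below on $S$ and $C$ has at most one negative eigenvalue. For general $C$, finding one is NP-hard even on a polytope [1].

The obstacle to finding all local minimizers is the second-order condition of Majthay [15] and Contesse [8], which requires $C$ to be copositive on a cone that varies with the point. Copositivity is co-NP-complete [19], even with two negative eigenvalues [7]. Checking the stationary points of each face separately, by running through the faces of their cones, involves pairs of nested faces. There can be $3^m$ such pairs.

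We show that these tests together cost only polynomial time per face. Theorem 2.1 gives every local minimizer of (1.1), for any $C$ and any non-empty $S$, in time $\Phi\cdot\mathrm{poly}(\ell)$. Up to the polynomial factor, this is what face enumeration spends on a single global minimizer. We know of no earlier bound of this order for the whole set. Section 3 lowers the storage to a polynomial and, for nondegenerate problems, lowers the number of subproblems as well. The routine computations are described in the Appendix.

## 2. A Decomposition over Faces

We first state the method and Theorem 2.1. The proof rests on three lemmas and is followed by an example.

For a face $F$, let $I(F)$ be the set of constraints active throughout $F$. Its relative interior $\operatorname{ri}F$ consists of the points of $S$ whose active set is exactly $I(F)$, and these sets partition $S$. For $J\subseteq\{1,\dots,m\}$ put

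$$\begin{aligned}
V_J&=\{d\mid a_i'd=0,\ i\in J\},\\
R_J&=\{z\in V_J\mid Cz\perp V_J\},\\
Z_J&=\{x\mid a_i'x=b_i\ (i\in J),\ \ g(x)\perp V_J\}.
\end{aligned}$$

Thus $Z_J$ is the set of stationary points of $f$ on the affine space defined by $J$, and $Z_J=x+R_J$ for every $x\in Z_J$. If $Z_J\neq\emptyset$, the *address* of $J$ is

$$\alpha_J=\{i\mid a_i'x=b_i\text{ for all }x\in Z_J\}.$$

A face $F$ used as a subscript of $V,R,Z$ or $\alpha$ stands for $I(F)$. We shall use the implication

$$x\in Z_J\cap\operatorname{ri}F\ \text{ and }\ R_J\subseteq V_F\quad\Longrightarrow\quad\alpha_J=I(F). \tag{2.1}$$

Indeed, the constraints in $I(F)$ hold with equality on $x+R_J$, and the others are slack at $x$.

The cone of feasible directions at a point of $\operatorname{ri}F$ is

$$T_F=\{d\mid a_i'd\leq0,\ i\in I(F)\},$$

and $T_F\cap(-T_F)=V_F$. Let $\Gamma_F(x)=\{d\in T_F\mid g(x)'d=0\}$. The first-order conditions on $F$ define the polyhedron

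$$P_F=\{(x,u)\mid x\in F,\ \ g(x)+A'u=0,\ \ u\geq0,\ \ u_i=0\text{ for }i\notin I(F)\}.$$

By Farkas' lemma, its projection on the $x$-space is

$$K_F=\{x\in F\mid g(x)'d\geq0\text{ for all }d\in T_F\}.$$

In particular, $g(x)\perp V_F$ for $x\in K_F$.

### 2.1. FACE DECOMPOSITION METHOD

*Step 1 (subproblems).* Start with the face $S$. From each face $H$ obtained, form the non-empty sets among
$$H_i=\{x\in H\mid a_i'x=b_i\},\qquad i\notin I(H).$$
Identify faces by their active sets, and process each face once.

*Step 2 (candidates).* For each face $F$ with $P_F\neq\emptyset$, compute a point $(x_F,u_F)\in\operatorname{ri}P_F$. Call $F$ a *candidate* if $x_F\in\operatorname{ri}F$. In that case let $U$ be the support of $u_F$, and set

$$L_F=\Big\{x\in\operatorname{ri}F\ \Big|\ g(x)+\sum_{i\in U}u_ia_i=0\text{ for some }u_i>0,\ i\in U\Big\}. \tag{2.2}$$

*Step 3 (one test per face).* For each face $H$ such that $V_H$ contains a negative vector, choose any one such vector $d_H$. If $Z_H\neq\emptyset$ and $\alpha_H=I(F)$ for a candidate $F$, test whether $d_H$ or $-d_H$ lies in $\Gamma_F(x_F)$. If so, *reject* $F$.

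*Step 4 (output).* The remaining candidates are *accepted*. Return their sets $L_F$.

The points of $\operatorname{ri}P_F$ are the points of $P_F$ at which exactly the same inequalities are strict as at $(x_F,u_F)$. Projection commutes with taking relative interiors [20, Theorem 6.6]. Hence $x_F\in\operatorname{ri}K_F$ whenever $P_F\neq\emptyset$, and $L_F=\operatorname{ri}K_F$ for every candidate.

THEOREM 2.1. *Suppose that Assumption 1.1 holds and that $C$ is symmetric.*

*(a) The set of local minimizers of (1.1) is the disjoint union of the relatively open polyhedra $L_F$ over the accepted faces $F$. The function $f$ is constant on each of them.*

*(b) For rational data the method takes time $\Phi\cdot\mathrm{poly}(\ell)$. Here $\Phi\leq2^m$, and $\Phi=O(m^{\lfloor n/2\rfloor})$ for fixed $n$.*

*(c) Within the same time bound one can identify the isolated local minimizers and the connected components of the set of local minimizers. One can also decide whether $f$ is bounded below on $S$ and, if it is, find all global minimizers.*

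The first lemma is the decomposition step. It applies to concave as well as indefinite problems, and it loses no local minimizer.

LEMMA 2.1. *Let $F\subseteq H$ be faces, let $x\in\operatorname{ri}F$, and let $d\in V_H$ be negative. Then $x$ is a local minimizer of $f$ on $H$ if and only if*

*(i) $x$ is a local minimizer on $H_i$ for every $i\in I(F)$ with $a_i'd\neq0$, and*

*(ii) $g(x)'e>0$ for every $e\in\{d,-d\}\cap T_F$.*

*Proof.* The necessity of (i) is clear, and that of (ii) follows from (1.2).

Assume (i) and (ii). By (ii), $d$ and $-d$ cannot both lie in $T_F$, so after a change of sign we may suppose $-d\notin T_F$. Near $x$, the face $H$ coincides with $x+Q$, where $Q=T_F\cap V_H$. Let $y\in Q$ be small and consider the concave function
$$\varphi(\tau)=f(x+y+\tau d).$$
The set $\{\tau\mid y+\tau d\in Q\}$ is a closed interval containing $0$. Its lower end $\tau_-$ is finite, and its upper end $\tau_+$ is finite unless $d\in T_F$.

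A finite end has the form $\tau=-a_i'y/a_i'd$ with $i\in I(F)$ and $a_i'd\neq0$. It is therefore $O(\|y\|)$, and $x+y+\tau d$ is a point of $H_i$ close to $x$. By (i), $\varphi(\tau)\geq f(x)$ at each finite end, for all sufficiently small $y$.

If both ends are finite, concavity gives $\varphi(0)\geq f(x)$. Otherwise $d\in T_F$, and (ii) shows that $g(x+y)'d>0$ for small $y$. Concavity then gives
$$f(x)\leq\varphi(\tau_-)\leq\varphi(0)+\tau_-\,g(x+y)'d\leq\varphi(0).$$
In both cases $f(x+y)\geq f(x)$. □

The next lemma explains Step 3. If a first-order point is not a local minimizer, there is a face in which every negative vector proves this. Moreover, the address of that face tells us where the point lies.

LEMMA 2.2. *Suppose that $x\in K_F\cap\operatorname{ri}F$ is not a local minimizer of (1.1). Among the faces that contain $x$ and on which $x$ is not a local minimizer, let $H$ be minimal. Then*

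*(a) $V_H$ contains a negative vector, and all its negative vectors lie in $T_F\cup(-T_F)$;*

*(b) $x\in Z_H$, $R_H\subseteq V_F$ and $\alpha_H=I(F)$;*

*(c) $a_i'd\neq0$ for every negative $d\in V_H$ and every $i\in I(F)\setminus I(H)$.*

*Proof.* Since $x\in H\cap\operatorname{ri}F$, we have $F\subseteq H$. If $V_H$ had no negative vector, then
$$f(y)\geq f(x)+g(x)'(y-x)\geq f(x)\qquad\text{for all }y\in H,$$
contrary to the choice of $H$.

Let $d\in V_H$ be any negative vector. The faces $H_i$ in Lemma 2.1(i) are proper faces of $H$ containing $x$, so (i) holds by minimality. Hence (ii) fails, and some $e\in\{d,-d\}\cap T_F$ has $g(x)'e\leq0$. This proves (a). Since $x\in K_F$, it also proves $g(x)'d=0$. The negative vectors form a non-empty open subset of $V_H$, so they span $V_H$. Therefore $g(x)\perp V_H$, that is, $x\in Z_H$.

If $H=F$, then $R_H\subseteq V_F$ by definition, (2.1) completes (b), and (c) is vacuous. Suppose $H\neq F$. By minimality, $x$ is a local minimizer on $F$. As $x\in\operatorname{ri}F$, the space $V_F=T_F\cap(-T_F)$ has no negative vector. Thus each negative vector of $V_H$ lies in exactly one of the closed sets $T_F$ and $-T_F$.

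Take a negative $d\in V_H$, with its sign chosen so that $d\in T_F$. For $z\in R_H$ and all real $\tau$,
$$(d+\tau z)'C(d+\tau z)=d'Cd<0.$$
The line $\{d+\tau z\}$ is connected, so it lies wholly in $T_F$. This forces $a_i'z=0$ for all $i\in I(F)$. Hence $R_H\subseteq V_F$, and (2.1) completes (b).

Finally, a neighbourhood of $d$ in $V_H$ consists of negative vectors outside $-T_F$, and so lies in $T_F$. Suppose that $i\in I(F)$ and $a_i'd=0$. Then the linear function $y\mapsto a_i'y$ has a local maximum on $V_H$ at $d$. It therefore vanishes on $V_H$, and $i\in I(H)$. This proves (c). □

Together with (1.2), Lemma 2.2 recovers the criterion of [15, 8]. For $x\in\operatorname{ri}F$,

$$x\text{ is a local minimizer}\iff x\in K_F\text{ and }\Gamma_F(x)\text{ contains no negative vector}. \tag{2.3}$$

The third lemma shows that one point per face is enough.

LEMMA 2.3. *If $\operatorname{ri}F$ contains a local minimizer of (1.1), then the set of local minimizers in $\operatorname{ri}F$ is exactly $\operatorname{ri}K_F$. In particular, $F$ is a candidate.*

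*Proof.* Let $x$ be any local minimizer in $\operatorname{ri}F$. Take $y\in K_F$ and put $z=y-x\in V_F$. Both $g(x)$ and $g(y)$ are orthogonal to $V_F$, so
$$2z'Cz=z'(g(y)-g(x))=0.$$
If $d\in\Gamma_F(x)$, then $d+\tau z\in\Gamma_F(x)$ for all real $\tau$. By (2.3), $d'Cd+2\tau z'Cd\geq0$ for all $\tau$, whence $z'Cd=0$.

The cone $T_F$ has finitely many generators $e$, and
$$g(x-\tau z)'e=g(x)'e-2\tau z'Ce.$$
If $g(x)'e=0$, this vanishes for all $\tau$ by the preceding paragraph. If $g(x)'e>0$, it is positive for small $\tau$. Also $x-\tau z\in F$ for small $\tau$. So every segment in $K_F$ ending at $x$ can be prolonged beyond $x$ within $K_F$, which means that $x\in\operatorname{ri}K_F$ [20, Theorem 6.4].

Conversely, an affine function that is non-negative on $K_F$ either vanishes on $K_F$ or is positive throughout $\operatorname{ri}K_F$. Apply this to the functions $y\mapsto b_i-a_i'y$ and to the functions $y\mapsto g(y)'d$ with $d\in T_F$. Every $y\in\operatorname{ri}K_F$ then has the same active set as $x$ and satisfies $\Gamma_F(y)=\Gamma_F(x)$. By (2.3), $y$ is a local minimizer. □

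*Proof of Theorem 2.1.* (a) Every proper face of $H$ lies in some $H_i$ with $i\notin I(H)$. Hence Step 1 reaches all faces. By Lemma 2.3, it suffices to show that a candidate $F$ is rejected exactly when $x_F$ is not a local minimizer.

A rejection exhibits a negative vector in $\Gamma_F(x_F)$, so it is correct by (2.3). Conversely, suppose that $x_F$ is not a local minimizer, and take $H$ from Lemma 2.2. Then $\alpha_H=I(F)$ and $g(x_F)\perp V_H$. Whichever $d_H$ was chosen, one of $\pm d_H$ lies in $T_F$. So $F$ is rejected when $H$ is processed.

The constancy of $f$ on $K_F$ is a standard fact (cf. [14]). For $x,y\in K_F$,
$$f(y)-f(x)=\tfrac12(g(x)+g(y))'(y-x)=0.$$

(b) Each face requires at most $m+1$ calls of the procedure in Appendix A and one call of that in Appendix B, all on data of size $\mathrm{poly}(\ell)$. If active sets are stored in a binary tree of depth $m$, each look-up takes $O(m)$ steps. This gives the time bound.

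A face is determined by its active set, so $\Phi\leq2^m$. For the other estimate, factor out the lineality space of $S$. If the result is unbounded, truncate it by one inequality that holds strictly at all its vertices. This gives a polytope of dimension at most $n$, with at most $m+1$ facets and at least $\Phi$ faces. By the Upper Bound Theorem [16], such a polytope has $O(m^{\lfloor n/2\rfloor})$ faces for fixed $n$.

(c) Let $F$ and $G$ be accepted. The closure of $L_G$ is $K_G$, and we claim that

$$L_F\subseteq K_G\ \text{ if }F\subseteq G,\qquad L_F\cap K_G=\emptyset\ \text{ otherwise}. \tag{2.4}$$

The second assertion holds because $G$ meets $\operatorname{ri}F$ only if $F\subseteq G$. For the first, let $x\in L_F$ and $z=x_G-x\in V_G$. By (2.3), $C$ is positive semidefinite on $V_G$. So $x$ and $x_G$ both minimize $f$ on $G$. Since $g(x_G)\perp V_G$, (1.2) gives $z'Cz=0$. Hence $g(x)'z=g(x_G)'z-2z'Cz=0$. If $(x,u)\in P_F$, then
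$$0=g(x)'z=\sum_i u_i(b_i-a_i'x_G).$$
Thus $u_i=0$ for $i\notin I(G)$, and $x\in K_G$.

By (2.4), the isolated local minimizers are the one-point sets $L_F$ for which $F$ is maximal among the accepted faces. Whether $K_F$ is a single point is decided by $2n$ linear programs. Again by (2.4), the connected components correspond to the classes of accepted faces under the equivalence relation generated by inclusion.

To compute these, use the directed graph with arcs $H\to H_i$ from Step 1. It has at most $m\Phi$ arcs, and it has a path from $H$ to $F$ exactly when $F\subseteq H$. Graph searches find the maximal accepted faces, and also the faces lying between two (possibly equal) accepted faces. Call the latter *marked*. All accepted faces comparable with a given marked face belong to one class, and adjacent marked faces give the same class. Conversely, a directed path between accepted faces consists of marked faces. So the classes are given by the components of the undirected graph on the marked faces.

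It remains to treat boundedness. Assign a set $D_H$ to each face $H$ as follows.

- If $V_H$ has a negative vector, let $D_H=\{d_H,-d_H\}$.
- If it has none and $Z_H=\emptyset$, let $D_H=\{z\}$, where $z\in R_H$ satisfies $g(x)'z<0$ on $H$ (Appendix B).
- Otherwise let $D_H=\emptyset$. In this case $f$ is convex on the affine hull of $H$ and has a stationary point there, so it is bounded below on $H$.

If some $d\in D_H$ satisfies $Ad\leq0$, then $f$ is unbounded below by (1.2). Conversely, suppose that $f$ is unbounded below, and let $H$ be a minimal face on which this happens. Then $D_H\neq\emptyset$. Suppose that no $d\in D_H$ satisfies $Ad\leq0$. Then from any $x\in H$, each direction in $D_H$ leads to a proper face of $H$. At one of the points reached, the value of $f$ is at most $f(x)$. This follows from concavity in the first case and from linear decrease in the second. But $f$ is bounded below on the finitely many proper faces, a contradiction.

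Boundedness is therefore decided by inspecting the sets $D_H$. A quadratic function bounded below on a non-empty polyhedron attains its infimum [11]. In that case the global minimizers form the union of the returned sets $L_F$ of least value. □

EXAMPLE 2.1. Consider

$$\min\{x_1x_2-x_2^2\mid 0\leq x_1\leq1,\ 0\leq x_2\leq1\},$$

for which $g(x)=(x_2,\ x_1-2x_2)'$. Table 2.1 records the computation.

*Table 2.1.* The nine subproblems of Example 2.1

| Face $H$ | Candidate | $d_H$ | Face with active set $\alpha_H$ | Step 3 |
|---|---|---|---|---|
| square | no | $(0,1)'$ | vertex $(0,0)'$ | rejects $(0,0)'$ |
| $x_1=0$ | no | $(0,1)'$ | vertex $(0,0)'$ | rejects $(0,0)'$ |
| $x_1=1$ | no | $(0,1)'$ | edge $x_1=1$ | no test |
| $x_2=0$ | yes | none | | |
| $x_2=1$ | no | none | | |
| $(0,0)'$, $(1,0)'$, $(0,1)'$ | yes | none | | |
| $(1,1)'$ | no | none | | |

The local minimizers are the global minimizer $(0,1)'$ and the half-open segment $\{(x_1,0)'\mid0<x_1\leq1\}$. In the method of [4], one admissible choice of parameter is $t=x_2$. It leads to minimizing $-t^2$ on $[0,1]$, and the whole segment is lost.

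Several ingredients have antecedents. Step 1 is Murty's recursion [18] with repeated subproblems merged. Lemma 2.2 is modelled on the theorem of Cottle, Habetler and Lemke [9] that a non-copositive matrix whose proper principal submatrices are copositive has a non-positive inverse. Dickinson [10] certifies the copositivity of one matrix by vectors attached to its principal submatrices. Lemma 2.3 parallels a result of Ahmadi and Zhang [2]: the local minimizers of an unconstrained cubic, if there are any, form the relative interior of its set of second-order points. The new element is the address, which assigns each face to at most one candidate and so lets all the copositivity tests share one pass over the faces.

## 3. Reduction of the storage and of the number of subproblems

The method of Section 2 stores all the faces. We now decide each candidate on its own, while keeping the total work under control.

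Call an index set $J$ *semidefinite* if $V_J$ has no negative vector. For such a set,

$$R_J=\{z\in V_J\mid z'Cz=0\}. \tag{3.1}$$

Let $\Phi_+$ be the number of faces $F$ for which $I(F)$ is semidefinite. These are the faces on which $f$ is convex. We call $S$ *nondegenerate* if the gradients of the active constraints are linearly independent at each of its points. This places no restriction on $f$, so multipliers may vanish and minimizers need not be isolated.

THEOREM 3.1. *Suppose that Assumption 1.1 holds and that the data are rational. The accepted faces and their sets $L_F$ can be listed, each once, in working space $\mathrm{poly}(\ell)$ and*

*(a) in time $2^m\cdot\mathrm{poly}(\ell)$ in general;*

*(b) in time $\Phi_+\cdot\mathrm{poly}(\ell)$ if $S$ is nondegenerate and has a vertex.*

*Proof.* By (2.3), only faces with a semidefinite active set can be accepted. Let $F$ be a candidate of this kind, and define

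$$\mathcal A_F=\{J\subseteq I(F)\mid J\text{ is semidefinite},\ \ g(x_F)\perp V_J,\ \ R_J\subseteq V_F\}.$$

This family contains $I(F)$. By (3.1), it is closed under taking supersets within $I(F)$. It can therefore be listed by a depth-first search that starts at $I(F)$ and deletes indices in increasing order. The search uses polynomial space and polynomial time per member.

By (2.1), every $J\in\mathcal A_F$ has $\alpha_J=I(F)$. Hence *the families $\mathcal A_F$ are pairwise disjoint*.

For each $J\in\mathcal A_F$ and all $i,j\in J$, possibly equal, choose a negative vector $d\in V_{J\setminus\{i,j\}}$ if there is one. Reject $F$ if $d$ or $-d$ lies in $\Gamma_F(x_F)$. By (2.3), every such rejection is correct.

Suppose that $x_F$ is not a local minimizer, and take $H$ from Lemma 2.2. Since $I(F)$ is semidefinite, $H\neq F$. By Lemma 2.2(a) and (b), any negative vector of $V_H$ causes a rejection. So it suffices to show that adding one or two indices to $I(H)$ gives a member of $\mathcal A_F$.

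Choose $i\in I(F)\setminus I(H)$ and put $J=I(H)\cup\{i\}$. By Lemma 2.2(c), $J$ is semidefinite. By Lemma 2.2(b), $g(x_F)\perp V_J$ and $R_H\subseteq V_F\subseteq V_J$. Fix a negative $d\in V_H$. Since $a_i'd\neq0$, the space $V_H$ is spanned by $V_J$ and $d$. Consequently
$$R_H=\{z\in R_J\mid z'Cd=0\},$$
which has codimension at most one in $R_J$.

If $R_J\subseteq V_F$, then $J\in\mathcal A_F$. Otherwise choose $j\in I(F)$ such that $a_j$ is not orthogonal to $R_J$. Necessarily $j\notin J$. By (3.1),
$$R_{J\cup\{j\}}=\{z\in R_J\mid a_j'z=0\}.$$
This is a proper subspace of $R_J$ that contains $R_H$, so it equals $R_H$. Thus $J\cup\{j\}\in\mathcal A_F$.

We have shown that $F$ can be decided in polynomial space and in time $|\mathcal A_F|\cdot\mathrm{poly}(\ell)$.

For (a), run through all index sets and use Appendix A to recognize those of the form $I(F)$. Apply Step 2 and the test above to each. Disjointness gives $\sum_F|\mathcal A_F|\leq2^m$.

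For (b), nondegeneracy implies that every subset of an active set is the active set of a face. Hence $\sum_F|\mathcal A_F|\leq\Phi_+$. It remains to list the faces counted by $\Phi_+$ without visiting the others.

Every vertex is such a face. The vertices of a nondegenerate system can be listed in polynomial space and polynomial time per vertex [3]. Since $A$ has rank $n$, each face has a unique point at which the slack vector $b-Ax$ is lexicographically least, and this point is a vertex. Let $v$ be a vertex and $J\subseteq I(v)$. The face with active set $J$ has $v$ as its least point exactly when, for each $i\in I(v)\setminus J$, the slack vector increases lexicographically along the edge at $v$ that releases constraint $i$. This condition and semidefiniteness are both preserved when $J$ is enlarged within $I(v)$. A depth-first search at each vertex therefore lists each required face exactly once, at polynomial cost per face. □

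EXAMPLE 3.1. Let $S=[0,1]^n$, and let $C$ be any symmetric matrix with negative diagonal entries. Then $\Phi=3^n$. Every face of positive dimension contains a coordinate direction, which is negative, so $\Phi_+=2^n$.

More generally, suppose that $C$ has $q$ negative eigenvalues. A semidefinite $J$ then has $\dim V_J\leq n-q$, so under the hypotheses of Theorem 3.1(b),
$$\Phi_+\leq\sum_{j=q}^{n}\binom mj.$$

In fixed dimension, the order of the number of subproblems in Theorem 2.1 cannot be lowered. For nondegenerate polytopes the polynomial factor can also be removed.

PROPOSITION 3.1. *Fix $n\geq2$.*

*(a) If $S$ is bounded and nondegenerate, the sets $L_F$ of Theorem 2.1(a) can be computed with $O(m\log m+m^{\lfloor n/2\rfloor})$ arithmetic operations and comparisons.*

*(b) There are instances with $S$ bounded and nondegenerate and $C$ indefinite that have $\Omega(m^{\lfloor n/2\rfloor})$ isolated local minimizers.*

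*Proof.* (a) We use two results for fixed dimension. A linear program with $r$ constraints can be solved in $O(r)$ operations [17]. The faces of the convex hull of $m$ points, with their incidences, can be computed in $O(m\log m+m^{\lfloor n/2\rfloor})$ operations [6].

Here $S$ is a simple polytope. We find an interior point by linear programming and apply the second result to the polar. This replaces Step 1. Let $m_H$ be the number of facets of $H$. Each face has at most $n$ active constraints and lies in at most $2^n$ faces, and $\sum_Hm_H\leq n\Phi$.

In Step 2, $P_H$ is a polytope in at most $2n$ variables with $m_H+O(1)$ constraints. Build an affinely independent subset of it as follows. Given the points found so far, maximize and minimize over $P_H$ each member of a basis of the linear functions that are constant on those points. Add an optimal point outside their affine hull if there is one. After $O(1)$ linear programs the points span the affine hull of $P_H$, and their centroid lies in $\operatorname{ri}P_H$. This costs $O(m_H+1)$ operations, as does writing down (2.2) with the facets of $H$ only.

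Step 3 is needed only for the faces $H$ of Lemma 2.2. For these, $\alpha_H=I(F)$ with $F\subseteq H$, and by simplicity each index in $I(F)\setminus I(H)$ defines a facet of $H$. It therefore suffices to test these $m_H$ indices for membership in $\alpha_H$. We then look for $F$ by descending from $H$ through at most $n$ lists of facets, and skip $H$ if no such face exists. Any rejection made is still correct by (2.3). The facet list of a given face is scanned for at most $2^n$ choices of $H$. Steps 2 and 3 thus cost $O(\Phi)$ operations in total.

(b) Let $r\geq3$, and let $\Pi$ be the polygon with vertices $(j,1/j)'$, $j=1,\dots,r$. Since $1/s$ is strictly convex for $s>0$, we have $st\geq1$ for $(s,t)'\in\Pi$, with equality only at the $r$ vertices. With $k=\lfloor n/2\rfloor$, minimize $\sum_{l=1}^ks_lt_l$ over $\Pi^k$. If $n$ is odd, add a variable $x_n\in[-1,1]$ and the term $x_n^2$.

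There are at most $kr+2$ constraints and exactly $r^k$ global minimizers. By Theorem 2.1(a), local minimizers take finitely many values. A local minimizer close enough to a global one is therefore itself global. So all $r^k$ points are isolated local minimizers. □

## 4. Conclusions

For any quadratic objective on any non-empty polyhedron, the local minimizers form a disjoint union of relatively open polyhedra, at most one per face. For rational data they can all be found in time proportional to the number of faces, up to a polynomial factor. Compared with Theorem 2.1 of [4], no non-isolated minimizer is lost, boundedness and indefiniteness are not needed, and the number of subproblems is at most $2^m$. The bound $2^m\cdot\mathrm{poly}(\ell)$ can also be met in polynomial space.

For fixed $n$, the order $m^{\lfloor n/2\rfloor}$ of the number of subproblems is best possible. We have not shown that the base $2$ is optimal when $n$ grows with $m$. A smaller base for the present problem would give the same base for testing the copositivity of an $(m,m)$ matrix.

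## Appendices

Both procedures below are standard. They rely on the polynomial solvability of rational linear programs and linear systems [21].

### Appendix A. A relative interior point

Given a rational polyhedron, first find a feasible point or establish that there is none. For each inequality, maximize $\theta$ subject to feasibility, to $\theta\leq1$, and to the slack of that inequality being at least $\theta$. Take the average of the feasible point and all these optimal points. The average satisfies strictly every inequality that is not an equality on the whole polyhedron, so it is a relative interior point. For a face $H$, the constraints active at this point form $I(H)$.

### Appendix B. Negative vectors, stationary sets and addresses

Let the columns of $N$ be a basis of $V_J$, and put $B=N'CN$. A negative vector in $V_J$ has the form $Ny$ with $y'By<0$. We find such a $y$, or show that there is none, by symmetric elimination. Here $e_j$ is the $j$th unit vector.

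- If $B_{11}<0$, take $y=e_1$.
- If $B_{11}=0$ and some $B_{1j}\neq0$, take $y=\tau e_1+e_j$, where $2\tau B_{1j}+B_{jj}=-1$.
- If the first row is zero, delete it and the first column, and continue.
- If $B_{11}>0$, minimize over $y_1$ and continue with the Schur complement. A negative vector for the complement lifts to one for $B$.

If the matrix is exhausted, $J$ is semidefinite. The entries of the successive complements are ratios of minors of $B$, so they have polynomial length.

Next, $R_J=N\ker B$. Let $x_0$ satisfy $a_i'x_0=b_i$ for $i\in J$. Then
$$Z_J=\{x_0+Ny\mid 2By=-N'g(x_0)\}.$$
If this set contains a point $x$, then $i\in\alpha_J$ exactly when $a_i'x=b_i$ and $a_i\perp R_J$. If it is empty, the symmetry of $B$ yields $y\in\ker B$ with $g(x_0)'Ny<0$. Then $z=Ny$ lies in $R_J$, and $g(x)'z=g(x_0)'z<0$ for all $x\in x_0+V_J$.

## References

1. Ahmadi, A.A. and Zhang, J. (2022), On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming* 195: 783–792.
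2. Ahmadi, A.A. and Zhang, J. (2022), Complexity aspects of local minima and related notions, *Advances in Mathematics* 397: 108119.
3. Avis, D. and Fukuda, K. (1992), A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra, *Discrete and Computational Geometry* 8: 295–313.
4. Best, M.J. and Ding, B. (2000), A decomposition method for global and local quadratic minimization, *Journal of Global Optimization* 16: 133–151.
5. Bomze, I.M. (1992), Detecting all evolutionarily stable strategies, *Journal of Optimization Theory and Applications* 75: 313–329.
6. Chazelle, B. (1993), An optimal convex hull algorithm in any fixed dimension, *Discrete and Computational Geometry* 10: 377–409.
7. Chen, Y. and Xia, Y. (2026), Standard quadratic programming is NP-hard with one negative direction, arXiv:2612.16731.
8. Contesse, L. (1980), Une caractérisation complète des minima locaux en programmation quadratique, *Numerische Mathematik* 34: 315–332.
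9. Cottle, R.W., Habetler, G.J. and Lemke, C.E. (1970), On classes of copositive matrices, *Linear Algebra and its Applications* 3: 295–310.
10. Dickinson, P.J.C. (2019), A new certificate for copositivity, *Linear Algebra and its Applications* 569: 15–37.
11. Frank, M. and Wolfe, P. (1956), An algorithm for quadratic programming, *Naval Research Logistics Quarterly* 3: 95–110.
12. Hladík, M., Černý, M. and Rada, M. (2021), A new polynomially solvable class of quadratic optimization problems with box constraints, *Optimization Letters* 15: 2331–2341.
13. Kontogiannis, A., Pagourtzis, A. and Panageas, I. (2026), The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880.
14. Luo, Z.-Q. and Tseng, P. (1992), Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM Journal on Optimization* 2: 43–54.
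15. Majthay, A. (1971), Optimality conditions for quadratic programming, *Mathematical Programming* 1: 359–365.
16. McMullen, P. (1970), The maximum numbers of faces of a convex polytope, *Mathematika* 17: 179–184.
17. Megiddo, N. (1984), Linear programming in linear time when the dimension is fixed, *Journal of the ACM* 31: 114–127.
18. Murty, K.G. (1988), *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin.
19. Murty, K.G. and Kabadi, S.N. (1987), Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming* 39: 117–129.
20. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
21. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
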